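# Lower Bounds for LTV Embeddings of Linear Observed Systems on Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to observe a system on a group of $n\times n$ matrices globally is to embed it into a linear time-varying (LTV) system and run a Kalman filter. Liu and Shen do this with $n^2$ states per landmark when the drift is the commutator with a constant matrix. We study the cost of leaving that class, for time-invariant embedding maps that are valid for all inputs. For a general constant drift, we characterize when an input-driven LTV system reproduces the outputs, and show that the worst-case order is then $n^{(1+o(1))n}$. Such a system can need order $2^{\Omega(n^{1/3})}$ after any static output processing that preserves observability. We then let all coefficients depend on the output, and ask for an injective embedding that is detectable along every uniformly observable motion. For attitude estimation on $\mathrm{SO}(n)$ from one moving landmark, the least order is $\Theta(4^n/\sqrt n)$. For a system on the three-dimensional Lorentz group, and for a planar two-frame system with a bearing output, no finite order suffices.

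## I. Introduction

Linear observed systems on groups combine group-affine dynamics with outputs given by a group action [2]. They model attitude estimation and inertial navigation, and the invariant extended Kalman filter (InEKF) is a locally stable observer for them under the usual Kalman conditions [3].

Liu and Shen [1] obtain global exponential stability (GES) for the systems whose drift is $\tilde A\chi-\chi\tilde A$ with $\tilde A$ constant. They embed such a system, with $M$ landmarks, into an LTV system of order $Mn^2$. They then estimate the embedded state and project it onto the group. Their rank condition can be stronger than that of the InEKF, and in the attitude example they close this gap with a cross product. They also treat bearings, assuming that the embedded system is uniformly observable. This raises the question of whether better embeddings would carry the method to all observable linear observed systems.

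Earlier work falls into two categories. The first concerns the existence of embeddings. Fliess and Kupka [4] relate it to a finite-dimensional observation space, and immersions for observer design are developed in [5], [6]. Katayama and Susuki [7] give a necessary and a sufficient Lie-algebraic condition for bilinear embeddings.

The second category concerns the observability of a given embedding. Van Goor and Mahony [8] note that a system can be observable on its manifold and unobservable in the ambient space. In three dimensions, attitude filters with output-dependent linear measurements [9] and observers for moving reference vectors [10], [11] are known. To our knowledge, the worst-case order for linear observed systems has not been determined. Nor has it been decided whether some finite embedding always restores observability.

This paper makes the following contributions.

- For constant drift, we give the exact condition under which an input-driven LTV system reproduces the outputs. The worst-case least order is $n^{(1+o(1))n}$.
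- We construct constant-drift systems for which every input-driven embedding that keeps the states distinguishable has order $2^{\Omega(n^{1/3})}$, however the outputs are statically processed.
- For one moving landmark on $\mathrm{SO}(n)$, an injective embedding that matches the observability of the InEKF needs order $\frac1{16}\binom{2n}{n}-1$, even with output injection. We give a GES observer of order $\binom{2n}{n}$.
- We give two three-dimensional systems with periodic observable motions along which no injective embedding is detectable. One belongs to the bearing extension of [1] and satisfies its rank condition.

All these bounds concern a fixed embedding map that is valid for every input. They do not cover maps that vary with time or with past inputs, or estimators that optimize over the group without a convergent linear filter.

Section II gives the definitions and Section III presents two examples. Sections IV and V treat constant and measured drift. Section VI treats bearings. The longer proofs are in the Appendix.

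## II. Preliminaries

### A. Notations

$G\subset\mathrm{GL}(n,\mathbb R)$ is a closed connected subgroup with Lie algebra $\mathfrak g$. The size $n$ is called $d_y$ in [1]. Norms are Euclidean or Frobenius, and $e_i$ is a standard basis vector. We write $\Lambda^kA$ for the $k$-th exterior power of $A$, and $\triangle$ for symmetric difference. Inputs are piecewise continuous on $[0,\infty)$.

### B. Linear Observed Systems

We consider
$$
\dot\chi=f_u(\chi),\qquad y=h(\chi)=\big(\chi^{-1}d^{(1)},\dots,\chi^{-1}d^{(M)}\big).\tag{1}
$$
Let $\mathcal S$ be the subgroup fixing all landmarks $d^{(i)}$. Then $h(\chi')=h(\chi)$ exactly when $\chi'\in\mathcal S\chi$.

A system with *constant drift* has
$$
f_u(\chi)=g(\chi)+\chi u,\qquad u\in\mathfrak g,\tag{2}
$$
where the flow $\Phi_t$ of $g$ consists of automorphisms of $G$. We write $e^{t\delta}$ for the differential of $\Phi_t$ at $I$. The Type-1 systems of [1] are the case $g(\chi)=\tilde A\chi-\chi\tilde A$.

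For two trajectories with the same input, $\chi'\chi^{-1}$ follows the flow $\Phi_t$ [3]. We call (2) *observable* if $I$ is the only element whose forward orbit stays in $\mathcal S$, and $0$ is the only element whose forward orbit under $e^{t\delta}$ stays in the Lie algebra of $\mathcal S$. The second requirement is the rank condition of the InEKF.

A system with *measured drift* has
$$
f_u(\chi)=\Omega\chi+\chi\omega,\qquad u=(\Omega,\omega)\in\mathfrak g\times\mathfrak g.\tag{3}
$$
This is a Type-1 system in which $\tilde A=\Omega$ has become a known signal.

### C. LTV Embeddings and Detectability

**Definition 1.** An *embedding of order $N$* is a smooth map $\pi:G\to\mathbb R^N$, together with smooth functions $F,b,H,c$ of $(u,y)$, such that
$$
d\pi(\chi)f_u(\chi)=F\pi(\chi)+b,\qquad H\pi(\chi)=c\tag{4}
$$
for all $\chi$ and $u$, with $y=h(\chi)$. It is *input-driven* if $F,b,H$ do not depend on $y$. It is *plain* if, in addition, $H$ is constant and $c=y$.

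As in [1], injectivity of $\pi$ is not part of the definition. The embedding of [1, Th. 1] is plain. Cross products of outputs and squared ranges give input-driven embeddings. The bearing projector of [1] needs the general form.

The associated observers are
$$
\dot{\hat z}=F\hat z+b+K_t(c-H\hat z).\tag{5}
$$
We call the embedding *detectable* along a trajectory if every solution of
$$
\dot\zeta=F\zeta,\qquad H\zeta=0\tag{6}
$$
tends to zero. A solution of (6) is an error trajectory of (5) for every gain. Detectability is therefore necessary for (5) to converge from all initial estimates.

**Lemma 1.** For an input-driven embedding of (2), let $V$ be spanned by $1$ and the components of $\pi$. Then $V$ is invariant under right translations and under composition with $\Phi_t$, and its elements are analytic. Conversely, a finite-dimensional space $V$ of smooth functions with these invariances that contains the components of $h$ gives a plain embedding of order $\dim V$.

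*Proof.* By (4), $V$ is invariant under differentiation along $f_0=g$ and along $f_u-f_0=\chi u$. For a finite-dimensional space, this is equivalent to invariance under the flows. The elements of $V$ are thus matrix coefficients of a representation of $G$, and so they are analytic. For the converse, let $\pi$ list a basis of $V$. ∎

## III. Introductory Examples

### A. An Outer Drift on a Commutative Group

Let $n=\ell+1+2p$ with $\ell,p\ge1$, and let $J$ be the nilpotent Jordan block of size $\ell+1$. For $x\in\mathbb R^{p\times p}$, let $\sigma(x)$ be the sum of its entries. The matrices
$$
\chi(x)=\operatorname{diag}\left(e^{-\sigma(x)J},\begin{bmatrix}I&x\\0&I\end{bmatrix}\right)
$$
form a closed group isomorphic to $\mathbb R^{p^2}$. Number the entries of $x$ and set $\dot x_i=-\nu_ix_i+u_i$, where the $\nu_i>0$ are linearly independent over $\mathbb Q$.

Take the last basis vector of the first block as the landmark. The nonzero outputs are $\sigma^j/j!$ for $0\le j\le\ell$. The system is observable because the $\nu_i$ are distinct.

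The polynomials of degree at most $\ell$ give a plain embedding. On the other hand,
$$
\sigma(\Phi_tx)^j=\sum_{|\alpha|=j}\binom{j}{\alpha}e^{-\langle\nu,\alpha\rangle t}x^\alpha ,
$$
and the exponents are distinct. As $t$ varies, these functions span all monomials of degree $j$. By Lemma 1, every plain embedding satisfies
$$
N+1\ge\binom{p^2+\ell}{\ell}.\tag{7}
$$

### B. Attitude Estimation with One Moving Landmark

Consider
$$
\dot R=\Omega R+R\omega,\qquad y=R^{-1}e_n,\qquad R\in\mathrm{SO}(n).\tag{8}
$$
Let $\dot\Psi=\Omega\Psi$ with $\Psi_0=I$, and put $d_t=\Psi_t^{-1}e_n$. The matrix $Z=R^{-1}$ satisfies $\dot Z=-\omega Z-Z\Omega$ and $Ze_n=y$. The general solution of this differential equation is $R^{-1}\Psi E\Psi^{-1}$ with $E$ constant. It solves (6) exactly when $Ed_t\equiv0$.

Suppose that the $d_t$ span a hyperplane. The attitude is then determined by the output, but this embedding cannot distinguish it from its mirror image. The cross product used in [1] is unavailable, since only one vector is measured at a time.

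For $n=3$, we can add the linear equations $Z(e_3\times\xi)=y\times Z\xi$ for all $\xi$. They force $E(d_t\times d_{t'})=d_t\times Ed_{t'}=0$, and hence $E=0$. Section V determines the cost of such a repair in dimension $n$.

## IV. Order of LTV Embeddings Under Constant Drift

### A. Plain Embeddings

Let $\mathfrak r$ be the solvable radical of $\mathfrak g$. Let $W\subset\mathbb R^n$ be the span of the $G$-orbits of the landmarks.

**Theorem 1.** System (1)–(2) has a plain embedding if and only if every matrix in $\delta(\mathfrak r)$ is nilpotent on $W$. In that case it has one of order at most
$$
n^2\,8^n\binom{n^2+n}{n}\le n^2\big(8e(n+1)\big)^n .
$$

*Proof.* See Appendix A. ∎

**Remark 1.** The existence criterion combines the principle of [4] with the classical extension theory of representations due to Zassenhaus, Hochschild and Mostow [12], [13]. The new part is the bound on the order. A planar heading with an unknown constant turn rate violates the criterion, since there $\delta(\mathfrak r)=\mathfrak{so}(2)$.

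**Theorem 2.** Among the systems (1)–(2) with $n\times n$ matrices that have a plain embedding, the worst-case least order is $n^{(1+o(1))n}$. This rate is attained by observable systems with one landmark on commutative groups.

*Proof.* The upper bound is Theorem 1. For the lower bound, take $p=\lceil n/\log n\rceil$ in (7). Then $\ell=(1-o(1))n$ and $N+1\ge(p^2/\ell)^\ell\ge(n/\log^2n)^\ell$. ∎

### B. Embeddings with Processed Outputs

In Section III-A, one could discard every output except $\sigma$ and obtain a small linear system. The next result excludes every remedy of this kind.

**Theorem 3.** For each $k\ge2$, there is an observable system (1)–(2) on a nilpotent group, with one landmark and $n\le3k^3$, that has the following properties.

1. It has a plain embedding.
2. For every input-driven embedding of order $N<2^k$, there are two distinct initial states that produce the same signal $c(u_t,y_t)$ for every input.

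*Proof.* See Appendix B. ∎

**Remark 2.** The stabilizer in this construction is a group of polynomial sequences in the sense of Lazard and Leibman [14]. The restriction to input-driven embeddings matters: with an output-dependent $H$, this example has an embedding of order $\dim G$. The remaining lower bounds hold for all embeddings of Definition 1 with injective $\pi$.

## V. Detectability of LTV Embeddings Under Measured Drift

### A. The Cost of Matching the Invariant Filter

Call an input of (8) *$(T,\mu)$-exciting* if, for all $t\ge0$, the second smallest eigenvalue of
$$
\Gamma_t=\int_t^{t+T}d_\tau d_\tau^\top\,d\tau
$$
is at least $\mu>0$.

This is exactly uniform observability for the InEKF. Its linearized error satisfies $\dot\xi=[\Omega,\xi]$ with output $\xi e_n$. In an eigenbasis of $\Gamma_t$ with eigenvalues $\lambda_i$, its Gramian is $\sum_{i<j}(\lambda_i+\lambda_j)(\xi_0)_{ij}^2$.

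The embedding $Z=R^{-1}$ with $Ze_n=y$ instead needs a lower bound on the smallest eigenvalue, which is the analogue of the rank condition in [1]. The difference of one eigenvalue is exponentially expensive.

**Theorem 4.** For $n\ge3$, system (8) has a periodic exciting input with the following property. If an injective embedding is detectable along some trajectory with this input, then its order satisfies
$$
N\ge\frac1{16}\binom{2n}{n}-1 .
$$

*Proof.* See Appendix D. ∎

**Remark 3.** The proof rests on the fact that functions of few signs cannot detect the product of all signs. The same principle underlies degree bounds for parity in proof complexity [15]. Diagonal sign matrices also give the exponential bound of [16] for spectrahedral descriptions of the convex hull of $\mathrm{SO}(n)$. Here $\pi$ is not assumed to be polynomial, and its dynamics may depend on the output.

### B. A Global Observer of Matching Order

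Let $\pi(R)=(Z_0,\dots,Z_n)$ with $Z_k=\Lambda^k(R^{-1})$. The order is $\sum_k\binom nk^2=\binom{2n}n$. With $X^{[k]}=\frac{d}{d\tau}\Lambda^k(e^{\tau X})|_{\tau=0}$, the dynamics are
$$
\dot Z_k=-\omega^{[k]}Z_k-Z_k\Omega^{[k]}.\tag{9}
$$
Let $*:\mathbb R^n\to\Lambda^{n-1}\mathbb R^n$ be the Hodge star. The measurement equations are
$$
Z_0=1,\qquad Z_{n-1}*=*Z_1,\qquad Z_{k+1}(e_n\wedge\xi)=y\wedge Z_k\xi ,\tag{10}
$$
where $0\le k<n$ and $\xi$ runs over the standard basis of $\Lambda^k\mathbb R^n$.

**Theorem 5.** Apply (5) to (9)–(10) with $K_t=H^\top$, and let $\hat R^{-1}$ be a rotation nearest to $\hat Z_1$. For every $(T,\mu)$-exciting input,
$$
\|\hat R_t-R_t\|\le Ce^{-\lambda t}\|\hat z_0-\pi(R_0)\|,
$$
where $C,\lambda>0$ depend only on $n,T,\mu$. The same bound holds for $\|\hat z_t-\pi(R_t)\|$.

*Proof.* See Appendix E. ∎

Hence the least order of an injective embedding of (8) that is detectable for all exciting inputs is $\Theta(4^n/\sqrt n)$.

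### C. A System for Which No Order Suffices

Let $G=\mathrm{SO}^+(1,2)$ be the identity component of the group preserving $\operatorname{diag}(-1,1,1)$ in the basis $e_0,e_1,e_2$. Consider (3) with the output
$$
y=(\chi^{-1}e_2)(\chi^{-1}e_2)^\top .\tag{11}
$$
This has the form (1) when $G$ is represented on symmetric matrices.

**Theorem 6.** System (3), (11) has a periodic input under which the following hold.

1. All trajectories are periodic, distinct initial states give distinct outputs, and the linearized invariant error is uniformly observable.
2. No injective embedding of any order is detectable along any of these trajectories.

*Proof.* See Appendix F. ∎

## VI. Application to Two-Frame Systems with Bearings

A similar obstruction occurs within the bearing extension of [1]. Identify $\mathbb R^2$ with $\mathbb C$, and write a state in $\mathrm{TFG}(2,1,0)=\mathrm{SE}(2)$ as $(R,p)$ with $|R|=1$. Consider
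$$
\dot R=\mathrm i(1+\omega)R,\qquad\dot p=\mathrm ip+Rv,\qquad y=\frac{R^{-1}(1-p)}{|1-p|},\tag{12}
$$
with input $(\omega,v)\in\mathbb R\times\mathbb C$. This describes a vehicle that measures the bearing of a landmark on a turntable.

The drift matrix $\tilde A$ is a constant rotation generator. The homogeneous landmark $d=(1,0,1)^\top$ gives $\operatorname{rank}[d,\tilde Ad,\tilde A^2d]=3$, so the rank condition of [1] holds. We apply Definition 1 on the open set $p\ne1$.

**Theorem 7.** Consider (12) with zero input and $|p_0|\ne1$. The output over one period determines the initial state, and the linearization along the trajectory is uniformly observable. No injective embedding of any order is detectable along this trajectory.

*Proof.* See Appendix G. ∎

The spurious solution has negative depth. This ambiguity is familiar from linear methods in vision [17], and the theorem shows that no choice of extra states or output injection removes it. The uniform observability that [1] assumes for bearings therefore cannot be deduced from observability of the original system, whichever injective embedding is used.

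## VII. Conclusion

The restrictions on the drift in [1] cannot be removed at polynomial cost within the embedding classes studied here. A general constant drift raises the worst-case order of plain embeddings to $n^{(1+o(1))n}$, when they exist. With a measured drift, matching the observability of the InEKF costs $\Theta(4^n/\sqrt n)$ states on $\mathrm{SO}(n)$ and can be impossible on other groups. It remains open whether the exponent $1/3$ in Theorem 3 is optimal, and whether that theorem survives when $b$ depends on the output.

## Appendix

### A. Proof of Theorem 1

By Lie's theorem, $\mathfrak r$ is upper triangular in some basis of $W\otimes\mathbb C$. Its diagonal entries are linear forms $\lambda_j:\mathfrak r\to\mathbb C$. An element of $\mathfrak r$ is nilpotent on $W$ exactly when all $\lambda_j$ vanish on it. The radical is invariant under $e^{t\delta}$.

*Necessity.* Let $V$ be as in Lemma 1 and fix $X\in\mathfrak r$. Let $P$ be the characteristic polynomial of differentiation along $-\chi X$ on $V$. Then $P(d/d\tau)$ annihilates
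$$
\Phi_t(\chi e^{-\tau X})^{-1}d^{(i)}=\exp(\tau e^{t\delta}X)\,\Phi_t(\chi)^{-1}d^{(i)} .
$$
As $\chi$ and $i$ vary, the vectors $\Phi_t(\chi)^{-1}d^{(i)}$ span $W$. Hence $P(e^{t\delta}X)=0$ on $W$. The continuous function $t\mapsto\lambda_j(e^{t\delta}X)$ takes values among the roots of $P$, so it is constant. Thus $\lambda_j(\delta X)=0$.

*Sufficiency.* Let $V$ be spanned by the components of $h\circ\Phi_t$ for all $t$. It has both invariances of Lemma 1, so it remains to bound its dimension. Let $\rho_t(\chi)$ be the restriction of $\Phi_t(\chi)$ to $W$. The elements of $V$ are combinations of entries of the matrices $\rho_t(\chi^{-1})$. By analyticity, it suffices to work near $I$.

Take a Levi decomposition $\mathfrak g=\mathfrak r\oplus\mathfrak s$. Choose a basis $Y_1,\dots,Y_p$ of $\mathfrak r$ in which all but the first $q\le2n$ elements have zero diagonal. Use the local coordinates
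$$
\chi^{-1}=e^{\tau_1Y_1}\cdots e^{\tau_pY_p}e^X,\qquad X\in\mathfrak s .
$$

The representations $d\rho_t|_{\mathfrak s}$ are completely reducible. Their multiplicities are upper semicontinuous in $t$ and their dimension is fixed, so they are all equivalent. The entries of $\rho_t(e^X)$ therefore lie in one space of dimension at most $n^2$.

Since $e^{t\delta}Y_i-Y_i\in\delta(\mathfrak r)$, the triangular matrix $d\rho_t(Y_i)$ has diagonal $(\lambda_j(Y_i))_j$ for all $t$. For $a\le a'$, entry $(a,a')$ of $\rho_t(e^{\tau_iY_i})$ is a combination of the functions $\tau_i^le^{\lambda_j(Y_i)\tau_i}$ with $a\le j\le a'$ and $l\le a'-a$. Each entry of the product over $i$ is consequently a combination of the functions
$$
\tau^\alpha\exp\sum_{i\le q}\lambda_{j_i}(Y_i)\tau_i,\qquad|\alpha|<n,\quad j_1\le\dots\le j_q .
$$
There are at most $\binom{n^2+n}{n}$ choices of $\alpha$, and at most $\binom{q+n-1}{q}\le8^n$ sequences $(j_i)$. Multiplying the three counts gives the bound. ∎

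### B. Proof of Theorem 3

*The group.* Let $Q$ consist of the pairs $(a,m)$ with $a\in\mathbb R$ and $m=\sum_{l=1}^km_l\epsilon^{l-1}\in\mathbb R[\epsilon]/(\epsilon^k)$. The product is
$$
(a,m)(a',m')=(a+a',\,m+e^{a\epsilon}m').
$$
The affine maps $x\mapsto e^{a\epsilon}x+m$ represent $Q$ as a closed group of matrices of size $k+1$.

Put $q=k^2$ and $G=Q^q$. Now $a,m_l\in\mathbb R^q$, and vectors are multiplied componentwise. Give $a_i$ weight $1$ and $m_{l,i}$ weight $l$. The *multiweight* of a monomial lists its weights in the $q$ factors.

Choose $\nu_i>0$ linearly independent over $\mathbb Q$. Let $\Phi_t$ multiply $a_i$ by $e^{-\nu_it}$ and $m_{l,i}$ by $e^{-l\nu_it}$. These maps are automorphisms because the product is weighted homogeneous.

*The output.* Let $C_l\subset\mathbb R^q$ consist of the value vectors at $1,\dots,q$ of the polynomials of degree at most $l(k-1)$. We use three facts:

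- $C_iC_j\subset C_{i+j}$.
- $C_1$ projects onto any $k$ coordinates.
- For $l\le k$, no vector of $C_l$ has exactly one nonzero entry, since $q-1>k(k-1)$.

The space $\mathcal M=\{m:m_l\in C_l\text{ for all }l\}$ is invariant under $e^{a\epsilon}$ for $a\in C_1$. Hence $\mathcal S=C_1\times\mathcal M$ is a subgroup. Fix a linear projection $P$ onto $C_1$ and define
$$
\sigma=a-Pa,\qquad\eta=e^{-(Pa)\epsilon}m\bmod\mathcal M .
$$
These functions are invariant under left multiplication by $\mathcal S$, and their common zero set is $\mathcal S$. Right multiplication by $(a',m')$ acts by
$$
\sigma\mapsto\sigma+a'-Pa',\qquad\eta\mapsto e^{-(Pa')\epsilon}(\eta+e^{\sigma\epsilon}m').
$$
The components of $\eta$ and the powers $\sigma_i^l$ with $0\le l<k$ therefore span a right-invariant space. Its dimension is at most $q(2k-1)$.

Let $y$ list a basis of this space. Then $y(\chi\gamma)=\rho(\gamma)^{-1}y(\chi)$ for a representation $\rho$, so $y(\chi)=\rho(\chi)^{-1}y(I)$. Take the direct sum of $\rho$ with the $q$ affine representations, and take the landmark $(y(I),0)$. This realizes the system in the form (1), with stabilizer $\mathcal S$ and $n\le3qk=3k^3$. The polynomials of total weight at most $k$ give a plain embedding by Lemma 1.

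Suppose that $\Phi_t(a,m)\in\mathcal S$ for all $t\ge0$. Separating the exponentials gives $a_ie_i\in C_1$ and $m_{l,i}e_i\in C_l$. By the third fact, $(a,m)=0$. Both $\mathcal S$ and $\Phi_t$ are linear in these coordinates, so this also proves the infinitesimal condition. The system is observable.

*Invariant functions.* On the $i$-th factor, left multiplication by $(\tau,0)$ and by $(0,\tau)$ has the generators
$$
A_i=\partial_{a_i}+\sum_{l\ge2}m_{l-1,i}\,\partial_{m_{l,i}},\qquad B_i=\partial_{m_{1,i}} .
$$
Both lower the $i$-th weight by one. Their iterated brackets give all $\partial_{m_{l,i}}$, so a function killed by both does not depend on the $i$-th factor. Every smooth function $f$ invariant under left multiplication by $\mathcal S$ satisfies, with $C=C_1$,
$$
\sum_iv_iA_if=\sum_iv_iB_if=0\qquad\text{for all }v\in C.\tag{13}
$$

**Lemma 2.** For any $q\ge j\ge0$, let the subspace $C\subset\mathbb R^q$ project onto any $j$ coordinates. Let $f\ne0$ be a polynomial on $Q^q$ that satisfies (13) and is homogeneous of total weight $r\ge j$. Then at least $2^j$ multiweights occur in $f$.

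*Proof.* We use induction on $j$, the case $j=0$ being clear. For $j\ge1$, choose a factor $i$ on which $f$ depends. Write $f=\sum_lf_l$, where $f_l$ has weight $l$ in that factor. Choose $v\in C$ with $v_i=1$. For $l\ge1$, (13) gives
$$
A_if_l=-\sum_{i'\ne i}v_{i'}A_{i'}f_{l-1},
$$
and the same holds for $B$. Thus $f_{l-1}=0$ implies $f_l=0$. Since $f$ depends on factor $i$, both $f_0$ and $f_1$ are nonzero.

Each of them satisfies (13) for $\{v\in C:v_i=0\}$, which projects onto any $j-1$ of the other coordinates. Freeze the variables of factor $i$ at values for which both remain nonzero. The resulting polynomials are homogeneous of weights $r$ and $r-1$. By induction, each has at least $2^{j-1}$ multiweights. The multiweights of $f_0$ and $f_1$ differ in position $i$, so $f$ has at least $2^j$. ∎

Now take an input-driven embedding of order $N$, with $V$ as in Lemma 1. For fixed $u$, let $f$ be a component of $c(u,h(\chi))$. It lies in $V$, is analytic, and satisfies (13).

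Suppose that $f$ depends on $m_k$. Its Taylor series at the identity then has a nonzero homogeneous part of weight at least $k$, and this part also satisfies (13). By Lemma 2, it contains at least $2^k$ nonzero multiweights $w$.

Differentiation along the drift multiplies a monomial of multiweight $w$ by $-\langle\nu,w\rangle$. The characteristic polynomial of this operator on $V$ annihilates $f$ and $1$. It therefore has at least $2^k+1$ distinct roots, which gives $N\ge2^k$.

For $N<2^k$, the function $c(u,h(\chi))$ is thus independent of $m_k$. The elements $(0,m_k\epsilon^{k-1})$ form a $\Phi_t$-invariant subgroup, and left multiplication by them changes only $m_k$. Initial states that differ by such an element give the same signal $c$ for every input. ∎

For Remark 2, note that $(a,e^{-a\epsilon}m)$ transforms affinely under right translations and under $\Phi_t$. Moreover, $\eta=e^{\sigma\epsilon}(e^{-a\epsilon}m)\bmod\mathcal M$ is linear in these coordinates once the output $\sigma$ is given.

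### C. A Lemma on Level Sets of the Output

In Appendices C, D, F and G, we append the constant $1$ to $\pi$. This absorbs $b$ and $c$, so that (4) reads $d\pi\,f_u=F\pi$ and $H\pi=0$, with $N+1$ components. Suppose that $\dot z=Fz$, $Hz=0$ has a second solution along a trajectory, with last component $1$. Its difference from $\pi(\chi_t)$ then gives a solution of (6).

**Lemma 3.** For an embedding of (1), (3), let $V$ be the space of functions on $\mathcal S$ spanned by the components of $\pi|_{\mathcal S}$.

1. For each $\chi\in G$, the components of $s\mapsto\pi(s\chi)$ span $V$. In particular, $V$ is invariant under right translations by $\mathcal S$.
2. For $X$ in the Lie algebra of $\mathcal S$, there is a matrix $F_X$ with $\pi(e^{\tau X}s)=e^{\tau F_X}\pi(s)$ for all $s\in\mathcal S$.

*Proof.* Under the constant input $(0,\omega)$, the trajectories $s\chi e^{t\omega}$ with $s\in\mathcal S$ share one output. Hence $\pi(s\chi e^{t\omega})=B\pi(s\chi)$, where the invertible transition matrix $B$ does not depend on $s$. Exponentials generate $G$, which proves the first claim. Under the input $(X,0)$, the trajectories $e^{\tau X}s$ have the constant output $h(I)$, so $F$ is constant along them. ∎

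### D. Proof of Theorem 4

Put $m=n-1$ and $L_i=e_ie_n^\top-e_ne_i^\top$. Take $\omega=0$, apply $\Omega=L_i$ for one full turn for each $i=2,\dots,m$, and repeat. The vector $d_t$ is periodic and spans $e_1^\perp$, so this input is exciting.

Here $\mathcal S=\mathrm{SO}(m)$. By Lemma 3, $V$ is invariant under left and right translations by $\mathcal S$. Let $\mathcal D\subset\mathcal S$ be the group of diagonal sign matrices $\varepsilon$. Its characters are $\varepsilon_S=\prod_{i\in S}\varepsilon_i$ for $S\subset\{1,\dots,m\}$. Two different sets give the same character exactly when they are complements. The *level* of this character is $\min(|S|,m-|S|)$.

Say that $f$ has *type* $S$ if $f(\varepsilon\,\cdot)=\varepsilon_Sf$. The type-$S$ part of any $f$ is
$$
f_S=|\mathcal D|^{-1}\sum_{\varepsilon\in\mathcal D}\varepsilon_S\,f(\varepsilon\,\cdot).
$$
Every permutation of $\{1,\dots,m\}$ is induced by a signed permutation matrix in $\mathcal S$. Hence whether a type occurs in $V$ depends only on its level. Level $0$ occurs because $1\in V$.

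*Step 1: A missing level gives a second solution.* Suppose that level $k$ does not occur, where $1\le k\le m/2$. By Lemma 3, $\pi_S=0$ on all of $G$ when $|S|=k$. Put $\theta_S=-1$ if $1\in S$ and $\theta_S=1$ otherwise, and define
$$
\tilde\pi=\sum_{|S|<k}\theta_S\pi_S .
$$
The last component of $\tilde\pi$ is $1$. Since $R$ and $\varepsilon R$ have the same output, $H\tilde\pi=0$.

Let $\partial_i$ be differentiation along $L_iR$, and put $F_i=F((L_i,0),y)$. Since $\varepsilon^{-1}L_i\varepsilon=\varepsilon_iL_i$, the operator $\partial_i$ sends type $S$ to type $S\triangle\{i\}$. Multiplication by $F_i$ preserves types. Separating types in $\partial_i\pi=F_i\pi$ gives
$$
\partial_i\pi_S=F_i\,\pi_{S\triangle\{i\}} .\tag{14}
$$

Fix $2\le i\le m$. If $|S|<k$ and $|S\triangle\{i\}|=k$, apply (14) to both $S$ and $S\triangle\{i\}$. This gives $\partial_i\pi_S=0$ and $F_i\pi_S=0$. The remaining sets of size less than $k$ are permuted by $S\mapsto S\triangle\{i\}$, and this map preserves $\theta_S$. Summing (14) gives $\partial_i\tilde\pi=F_i\tilde\pi$. Thus $\tilde\pi(R_t)-\pi(R_t)$ solves (6) along every trajectory with the chosen input.

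*Step 2: This solution does not decay.* Suppose that $\tilde\pi(R)=\pi(R)$ for some $R$. Define $\Theta f=\sum_{|S|<k}\theta_Sf_S$ on $V$. By Lemma 3, $(\Theta f)(I)=f(I)$ for all $f\in V$. Since $\Theta$ commutes with right translations, it is the identity.

Every type in $V$ is therefore represented by a set of size less than $k$ that omits $1$. By permutation invariance, only the empty set is possible. Then $\pi$ is constant on $\mathcal D$, which contradicts injectivity.

So $\tilde\pi-\pi$ never vanishes, and by compactness its norm has a positive lower bound. Detectability therefore forces every level to occur.

*Step 3: Counting.* Take a nonzero $f\in V$ of type $S$. After a right translation, $f(I)\ne0$. Projecting $f$ onto the character $\varepsilon_S$ for the right action of $\mathcal D$ preserves this value. Hence the character $(\varepsilon_S,\varepsilon_S)$ of $\mathcal D\times\mathcal D$ occurs in $V$.

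Translating by signed permutations on both sides shows that every pair of characters of this level occurs. Level $k$ has $\binom mk$ characters if $k<m/2$, and half that number if $k=m/2$. Therefore
$$
N+1\ge\dim V\ge\frac14\sum_{k=0}^m\binom mk^2=\frac14\binom{2n-2}{n-1}\ge\frac1{16}\binom{2n}{n}.
$$
∎

### E. Proof of Theorem 5

The solutions of (9) are $\zeta_k=\Lambda^k(R^{-1}\Psi)\,E_k\,\Lambda^k(\Psi^{-1})$ with $E_k$ constant. The transition matrix is thus orthogonal, and $\|\zeta\|=\|E\|$. Since $y=R^{-1}\Psi d_t$, we have $\|H\zeta\|^2=q_0(E)+q_1(E,d_t)$, where
$$
q_0=|E_0|^2+\|E_{n-1}*-*E_1\|^2,\qquad q_1=\sum_{k<n}\|E_{k+1}(d\wedge\cdot)-d\wedge E_k(\cdot)\|^2 .
$$

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Gamma_t$, with $v_n$ belonging to the smallest eigenvalue. The function $q_1$ is a nonnegative quadratic form in $d$, so
$$
\int_t^{t+T}\|H\zeta\|^2d\tau\ge Tq_0(E)+\mu\sum_{j<n}q_1(E,v_j).\tag{15}
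$$

Suppose that the right side vanishes. Then $E_0=0$ and $E_{k+1}(v_j\wedge\xi)=v_j\wedge E_k\xi$ for $j<n$. Hence $E$ kills all wedge products of $v_1,\dots,v_{n-1}$, including $*v_n$. It follows from $q_0=0$ that $E_1v_n=0$. The same recursion then shows that $E$ kills all products containing $v_n$, so $E=0$. By compactness of the set of orthonormal frames, the right side of (15) is at least $\alpha\|E\|^2$ for some $\alpha=\alpha(n,T,\mu)>0$.

The observer error $\tilde z$ satisfies $\dot{\tilde z}=(F-H^\top H)\tilde z$, so $\frac{d}{dt}\|\tilde z\|^2=-2\|H\tilde z\|^2$. Let $\zeta$ solve (9) with $\zeta_t=\tilde z_t$, and let $\beta=\beta(n)$ bound $\|H\|$. Variation of constants gives
$$
\|H\zeta\|_{L^2}\le(1+T\beta^2)\|H\tilde z\|_{L^2}
$$
on $[t,t+T]$. Consequently,
$$
\|\tilde z_{t+T}\|^2\le\left(1-\frac{2\alpha}{(1+T\beta^2)^2}\right)\|\tilde z_t\|^2 .
$$
This proves exponential decay of $\tilde z$. As in [1], the nearest-point property gives $\|\hat R-R\|\le2\|\hat Z_1-Z_1\|$. ∎

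### F. Proof of Theorem 6

Put $X=e_0e_1^\top+e_1e_0^\top$, $Y=e_0e_2^\top+e_2e_0^\top$ and $w=\operatorname{diag}(1,-1,-1)$. The stabilizer $\mathcal S$ contains $e^{\tau X}$ and $w$. Take $\omega=0$, and let $\Omega$ alternate between $Y$ and $-Y$ on unit intervals. With $\dot\Psi=\Omega\Psi$ and $\Psi_0=I$, every trajectory $\Psi_t\chi_0$ is periodic.

*Observability.* The vectors $d_t=\Psi_t^{-1}e_2$ span the plane of $e_0$ and $e_2$. If $\chi_0$ and $\gamma\chi_0$ give the same output, then $\gamma d_t=\pm d_t$, and the sign is constant by continuity. No element of $G$ sends $e_0$ to $-e_0$. So $\gamma$ fixes $e_0$ and $e_2$, and therefore $\gamma=I$.

Likewise, an element of $\mathfrak g$ that is invisible in the linearization kills $e_0$ and $e_2$, so it is zero. Periodicity makes this observability uniform.

*A second solution.* Let $V$ be as in Lemma 3. Choose a basis $f_j$ of $V$ and points $s_j\in\mathcal S$ with $f_i(s_j)=\delta_{ij}$. Then $\pi(s\chi)=\sum_jf_j(s)\pi(s_j\chi)$ for all $s\in\mathcal S$ and $\chi\in G$.

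Put $\gamma_\tau=e^{\tau X}w$. By Lemma 3, each function $\tau\mapsto f_j(\gamma_\tau)$ extends to an entire function. For complex $\tau$, define
$$
\pi_\tau(\chi)=\sum_jf_j(\gamma_\tau)\,\pi(s_j\chi).
$$
Let $\partial_\Omega$ be differentiation along $\Omega\chi$, extended complex-linearly in $\Omega$. For real $\tau$, we have $\pi_\tau(\chi)=\pi(\gamma_\tau\chi)$. Hence its last component is $1$, and
$$
\partial_{\gamma_\tau^{-1}\Omega\gamma_\tau}\pi_\tau=F((\Omega,0),y)\,\pi_\tau,\qquad H\pi_\tau=0 .
$$
These identities are entire in $\tau$, so they hold for all complex $\tau$.

Choose $\tau_*$ with $e^{\tau_*}=-1$. Then $\gamma_{\tau_*}=\operatorname{diag}(-1,1,-1)$, which commutes with $\pm Y$. Thus $\pi_{\tau_*}(\chi_t)-\pi(\chi_t)$ is a periodic complex solution of (6).

Suppose that it vanishes at some time. By Lemma 3, the continuation of $\tau\mapsto f(\gamma_\tau)$ then takes the value $f(I)$ at $\tau_*$, for every $f\in V$. Apply this to $f$ and to $s\mapsto f(e^Xse^X)$, which also lies in $V$. Since $wXw^{-1}=-X$, we have $e^X\gamma_\tau e^X=\gamma_\tau$, so the two continuations coincide. This gives $f(e^{2X})=f(I)$ for all $f\in V$, which contradicts injectivity.

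The real or the imaginary part is therefore a nonzero periodic solution of (6). ∎

### G. Proof of Theorem 7

Put $\phi=R^{-1}$ and $x=\phi(1-p)=ry$, with $r>0$. Then
$$
\dot\phi=-\mathrm i(1+\omega)\phi,\qquad\dot x=-\mathrm i\omega x-\mathrm i\phi-v .
$$
Under zero input, $\phi$ runs around the unit circle and $x=a+\phi$, where $a$ is constant and $|a|=|p_0|\ne1$.

*Observability.* Any other trajectory has $x'=a'+\kappa\phi$ with $|\kappa|=1$. Equal bearings make $(a'+\kappa\phi)/(a+\phi)$ real on the unit circle, and positive wherever $x'\ne0$. A nonconstant Möbius map with no pole on that circle sends it onto a circle, which cannot lie in $\mathbb R$. So the ratio is a constant, equal to $\kappa$. Positivity gives $\kappa=1$ and $a'=a$.

A first-order perturbation has the form $a'+\mathrm i\vartheta\phi$ with $\vartheta$ real. It is invisible only if $(a'+\mathrm i\vartheta\phi)/(a+\phi)$ is real on the circle. The same argument shows that this ratio equals $\mathrm i\vartheta$, so $\vartheta=0$ and $a'=0$. Periodicity makes this observability uniform.

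*A second solution.* Use the coordinates $(\phi,r,y)$. At a point with output $y$, subtract (4) for zero input from (4) for the input $(0,-y)$. This gives $\partial_r\pi=\Delta(y)\pi$ for a smooth matrix $\Delta$ whose last row is zero. Hence
$$
\pi(\phi,r,y)=e^{(r-1)\Delta(y)}\pi(\phi,1,y).
$$
This formula extends $\pi$ to all real $r$. The extension and its first derivatives are analytic in $r$.

The zero-input dynamics are
$$
\dot\phi=-\mathrm i\phi,\qquad\dot r=\operatorname{Re}(-\mathrm i\phi\bar y),\qquad\dot y=\mathrm iy\,\operatorname{Im}(-\mathrm i\phi\bar y)/r .
$$
After multiplication by $r$, the corresponding identities (4) are analytic in $r$. They therefore also hold for $r<0$. These dynamics are invariant under $(\phi,r,y)\mapsto(-\phi,-r,y)$. Thus $\pi(-\phi_t,-r_t,y_t)-\pi(\phi_t,r_t,y_t)$ is a periodic solution of (6).

If this solution vanished at some time, multiplication by $e^{2r\Delta(y)}$ would give $\pi(-\phi,r,y)=\pi(\phi,3r,y)$. This contradicts injectivity, so the embedding is not detectable. ∎
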